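\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ppn}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\vpsi}{\bar\psi}
\newcommand{\vxi}{\bar\xi}
\newcommand{\perm}{\sigma^{\mathrm p}}
\newcommand{\BP}{\mathsf{BP}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\lwc}{\to_{\mathit{lwc}}}

\begin{document}

\title[Bethe interpolation as a conservation law]{Bethe interpolation on locally tree-like graphs\\ as a conservation law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the interpolation theorem of Dembo, Montanari and Sun for permissive factor models on uniformly sparse graphs converging locally to a random tree. The theorem turns bounds on local observables into bounds on free energy differences. It applies along a family of belief propagation fixed points that is continuous and of uniformly bounded variation in the parameter. We show that, on each tree separately, the increment of the Bethe functional along such a family equals the integral of the local observable plus the divergence of an explicit edge current. One application of the mass-transport principle removes the divergence, and there are no error terms to estimate. An additional integration by parts shows that the exponential degree moments, originally assumed for models with hard constraints, are unnecessary.
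\end{abstract}

\maketitle

\section{Introduction}

Fix a set $\X$ of $q<\infty$ spins, a symmetric edge weight $\psi=\psi^\beta:\X^2\to[0,\infty)$ and a vertex weight $\vpsi=\vpsi^B:\X\to(0,\infty)$, where $\beta$ and $B$ are real parameters. The associated \emph{factor model} on a finite simple graph $G=(V,E)$ is the law
\begin{equation}\label{e:model}
\nu_G(\underline\si)=\frac1{Z_G}\prod_{(ij)\in E}\psi(\si_i,\si_j)\prod_{i\in V}\vpsi(\si_i),
\qquad \underline\si\in\X^V .
\end{equation}
The Ising, Potts and independent set models are of this form. For random graphs $G_n$ on $n$ vertices, the quantity of interest is the free energy per vertex, $\phi_n=n^{-1}\E_n\log Z_{G_n}$.

When $G_n$ looks locally like a tree, the cavity method predicts that $\phi_n$ is approximated by the Bethe functional $\Phi$, evaluated at a suitable fixed point of belief propagation on that tree. For the ferromagnetic Ising model with a Galton--Watson limit this was proved by Dembo and Montanari \cite{DM}, and under a weaker moment condition by Dommers, Giardin\`a and van der Hofstad \cite{DGH}. Dembo, Montanari and Sun \cite{DMS} then found an interpolation scheme for general factor models and general limiting trees. Their main theorem \cite[Theorem 1.15]{DMS} compares increments of $\phi_n$ with increments of $\Phi$, and their results on specific models are derived from it. For subsequent work on regular trees see \cite{SS,DMSS,BBC}.

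The derivative of $\phi_n$ is the mean of a local observable. The difficulty is to show that $\Phi$ is the integral of the corresponding observable on the tree, although the fixed point moves with the parameter and need not be differentiable. In \cite[Proposition 2.4]{DMS} the parameter interval is partitioned, and the mean value theorem is applied along chords joining nearby fixed points. Three sums result. One vanishes by unimodularity. The other two involve partial derivatives of the functional at points which need not be fixed points, and each requires its own limiting argument.

In this paper we stay on the curve of fixed points, and we integrate along it on each tree \emph{before} taking expectations. Two uses of the product rule give the exact identity
\[
\Phi_T(t_1)-\Phi_T(t_0)=\int_{t_0}^{t_1}a_T(t)\,dt+\frac12\sum_{j\in\pd o}\bigl(J_{j\to o}-J_{o\to j}\bigr),
\]
in which $a_T$ is the local observable and $J$ is an explicit current on directed edges. The mass-transport principle says that the last term has mean zero. The same computation covers both parameters.

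The cancellation behind this identity is known. It is the stationarity of the Bethe functional at fixed points, due on finite graphs to Yedidia, Freeman and Weiss \cite{YFW}, and its derivation from unimodularity is step (a) in the proof of \cite[Proposition 2.4]{DMS}. Sly and Sun note that on regular trees the integral formula can be checked directly \cite[Lemma 2.2]{SS}. Integration along curves of fixed points also occurs in the area theorems of coding theory \cite{MMU}, and fluxes of a different kind appear in Peltre's description of belief propagation \cite{Pel}. Our contributions are the exact identity on individual trees, which replaces the approximation argument of \cite{DMS}, and a bound on $J$ which removes their moment hypothesis.

\subsection{Local weak convergence and the Bethe prediction}

Graphs are locally finite. We write $\pd x$ for the set of neighbors of $x$, $D_x=|\pd x|$ for its degree, and $B_r(x)$ for the ball of radius $r$ around it. Let $I_n$ be a uniform vertex of $G_n$.

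\begin{dfn}
Let $\mu$ be the law of a random rooted tree $(T,o)$. We write $G_n\lwc\mu$ if $B_r(I_n)$ converges in law to $B_r(o)$ for every $r$, and the degrees $D_{I_n}$ are uniformly integrable (\emph{uniform sparsity}).
\end{dfn}

In this situation $\sup_n\E_nD_{I_n}$ and $\E_\mu D_o$ are finite. Like every local weak limit, $\mu$ is \emph{unimodular} \cite{BS,AL}: it obeys the mass-transport principle
\begin{equation}\label{e:mtp}
\E_\mu\sum_{x\in T}F(T,o,x)=\E_\mu\sum_{x\in T}F(T,x,o)
\end{equation}
for every nonnegative Borel function $F$ of the isomorphism class of a doubly rooted tree. We say that a property holds for \emph{almost every edge} if $\mu$-a.s.\ it holds for all the directed edges $j\to o$, $j\in\pd o$.

\begin{dfn}
A system of \emph{messages} $h$ assigns a probability vector $h_{x\to y}$ on $\X$, measurably, to each isomorphism class $(T,x\to y)$ of a tree with a distinguished directed edge. Put
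\[
m_{x\to y}(\si)=\sum_{\si'}\psi(\si,\si')\,h_{x\to y}(\si').
\]
The \emph{belief propagation} map is
\begin{equation}\label{e:bp}
(\BP h)_{x\to y}(\si)=\frac{1}{z_{x\to y}}\,\vpsi(\si)\prod_{v\in\pd x\setminus y}m_{v\to x}(\si),
\end{equation}
where $z_{x\to y}$ normalizes. We call $h$ a \emph{fixed point} if $\BP h=h$ on almost every edge.
\end{dfn}

A fixed point determines a law at each vertex and a law on each edge,
\begin{equation}\label{e:laws}
p_x(\si)=\frac{\vpsi(\si)\prod_{v\in\pd x}m_{v\to x}(\si)}{W_x},\qquad
p_{xy}(\si,\si')=\frac{\psi(\si,\si')h_{x\to y}(\si)h_{y\to x}(\si')}{Z_{xy}},
\end{equation}
with normalizing constants $W_x$ and $Z_{xy}=Z_{yx}$. These are the one- and two-site marginals of the Markov chain on $T$ that is associated with $h$ in \cite{DMS}. The \emph{Bethe functional} is
\begin{equation}\label{e:bethe}
\Phi=\E_\mu\Phi_T,\qquad \Phi_T=\log W_o-\frac12\sum_{j\in\pd o}\log Z_{oj}.
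\end{equation}

\subsection{Results for general factor models}

Let $\xi=\log\psi$ and $\vxi=\log\vpsi$. We vary one parameter $t$, which is either $\beta$ or $B$, over a compact interval $[t_0,t_1]$ and hold the other fixed. A dot denotes $\pd_t$, with $\dot\xi=0$ where $\psi=0$. The hypotheses of \cite{DMS} are the following.

\begin{itemize}
\item[(H1)] The model is \emph{permissive}: some spin $\perm$ has $\psi(\si,\perm)>0$ for all $\si$. Each $\vxi(\si)$ is $C^1$ in the parameter, and each $\xi(\si,\si')$ is either $C^1$ or identically $-\infty$.
\item[(H2)] Either $\psi>0$ everywhere, or $\E_\mu e^{cD_o}<\infty$ for all $c$.
\item[(H3)] The family of messages $(h^t)$ has the following property for some constant $K$. For almost every edge and every $\si$, the map $t\mapsto h^t_{x\to y}(\si)$ is continuous on $[t_0,t_1]$, with total variation at most $K$.
\end{itemize}

Given fixed points $h^t$, let $\Phi_T(t)$ and $\Phi(t)$ denote \eqref{e:bethe} evaluated at parameter $t$ and messages $h^t$. Write $\langle f\rangle_p$ for the mean of $f$ under $p$, and define
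\begin{align*}
f_i(\underline\si)&=\dot{\vxi}(\si_i)+\frac12\sum_{j\in\pd i}\dot\xi(\si_i,\si_j),
& a_n(t)&=\E_n\langle f_{I_n}\rangle_{\nu_{G_n}},\\
a_T(t)&=\langle\dot{\vxi}\rangle_{p_o}+\frac12\sum_{j\in\pd o}\langle\dot\xi\rangle_{p_{oj}},
& a(t)&=\E_\mu a_T(t).
\end{align*}
In the notation of \cite{DMS}, the pair $(a_n,a)$ is $(a_n^{\mathrm e},a^{\mathrm e})$ when $t=\beta$, and $(a_n^{\mathrm{vx}},a^{\mathrm{vx}})$ when $t=B$.

\begin{thm}\label{t:main}
Let $G_n\lwc\mu$ and assume \textup{(H1)}. Let $h^t$, $t\in[t_0,t_1]$, be fixed points satisfying \textup{(H3)}. Then each $\Phi_T(t)$ is $\mu$-integrable, and
\begin{equation}\label{e:integral}
\Phi(t_1)-\Phi(t_0)=\int_{t_0}^{t_1}a(t)\,dt.
\end{equation}
If moreover $\limsup_n a_n(t)\le a(t)$ for all $t\in[t_0,t_1]$, then
\[
\limsup_{n\to\infty}\,[\phi_n(t_1)-\phi_n(t_0)]\le\Phi(t_1)-\Phi(t_0).
\]
This implication also holds with $\liminf$ and $\ge$ in place of $\limsup$ and $\le$.
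\end{thm}

Theorem 1.15 of \cite{DMS} is this comparison under the additional hypothesis (H2). Its parts (a) and (b) are the cases $t=\beta$ and $t=B$. We also recover \cite[Theorem 1.16]{DMS}, again without (H2).

\begin{thm}\label{t:unique}
Let $G_n\lwc\mu$ and assume \textup{(H1)}. Suppose that for each $t\in[t_0,t_1]$, $\mu$-almost every tree carries exactly one Gibbs measure. Then for each $t$ there is exactly one fixed point $h^t$, up to null sets. If this family satisfies \textup{(H3)}, then
\[
\lim_{n\to\infty}[\phi_n(t_1)-\phi_n(t_0)]=\Phi(t_1)-\Phi(t_0).
\]
\end{thm}

We do not revisit the verification of these hypotheses for particular models, which is carried out in \cite{DMS}.

\subsection*{Outline of the paper}
\begin{itemize}
\item Sections \ref{s:prelim} and \ref{s:interp} contain the whole proof of \cite[Theorem 1.15]{DMS}, that is, of Theorem \ref{t:main} under (H2). Section \ref{s:unique} deduces Theorem \ref{t:unique} from Theorem \ref{t:main}.
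\item Section \ref{s:hard} removes (H2). It is not needed for the theorems as stated in \cite{DMS}.
\end{itemize}

\section{Bethe interpolation for general factor models}

\subsection{Preliminaries}\label{s:prelim}

Multiplying $\psi$ and $\vpsi$ by constants affects neither the fixed points, nor $a_n$ and $a$, nor increments of $\phi_n$ and $\Phi_T$. So by (H1) we may assume that, on $[t_0,t_1]$, all values of $\vpsi$ and all nonzero values of $\psi$ lie in $[\ep,1]$ for some $\ep>0$. Then $m_{v\to x}\le1$ and $m_{v\to x}(\perm)\ge\ep$, which gives
\begin{equation}\label{e:crude}
\ep^{D_x}\le z_{x\to y}\le q,\qquad \ep^{D_x+1}\le W_x\le q,\qquad Z_{xy}\le 1 .
\end{equation}
The letter $C$ denotes constants that depend only on $K$ and on the weights over $[t_0,t_1]$.

\emph{Null sets.} A property of almost every edge holds $\mu$-a.s.\ on all directed edges of $T$. To see this, let the head of each exceptional edge send unit mass to every vertex. The root a.s.\ sends nothing, so by \eqref{e:mtp} it a.s.\ receives nothing. After discarding a null set of trees, we may therefore assume that on every directed edge (H3) holds and $\BP h^t=h^t$ for all rational $t$. By continuity, $\BP h^t=h^t$ then holds for all $t$.

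\emph{Calculus.} If $u$ is continuous with total variation $\TV(u)<\infty$, it defines a signed measure $du$, and integrals of continuous functions against $du$ are limits of Riemann sums. For two such functions,
\begin{equation}\label{e:calc}
d(uv)=u\,dv+v\,du,\qquad\text{and}\qquad d\log u=du/u\quad\text{if }u>0.
\end{equation}
Indeed, increments over a short interval satisfy $\Delta(uv)=u\Delta v+v\Delta u+\Delta u\Delta v$ and $\Delta\log u=\Delta u/u+O((\Delta u)^2)$. The quadratic terms disappear on summing over finer and finer partitions, because $\sum|\Delta u\Delta v|\le\TV(v)\max|\Delta u|\to0$.

\subsection{Bethe interpolation}\label{s:interp}

At a fixed point, a star is an edge with the rest of the star attached to one end. Precisely, \eqref{e:bp} gives
\[
\vpsi(\si)\prod_{v\in\pd x}m_{v\to x}(\si)=z_{x\to y}\,h_{x\to y}(\si)\,m_{y\to x}(\si)
\qquad\text{for each }y\in\pd x.
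\]
Summing over $\si$, and then dividing by the sum, we obtain
\begin{equation}\label{e:glue}
W_x=z_{x\to y}Z_{xy},\qquad p_x(\si)=\frac{h_{x\to y}(\si)\,m_{y\to x}(\si)}{Z_{xy}} .
\end{equation}
In particular $Z_{xy}>0$. Define the \emph{current} along $x\to y$ by
\begin{equation}\label{e:current}
J_{x\to y}=\int_{t_0}^{t_1}\omega_{x\to y},\qquad
\omega_{x\to y}=\frac1{Z_{xy}}\sum_\si h_{y\to x}(\si)\,dm_{x\to y}(\si),
\end{equation}
and set $J=0$ on the discarded trees. As a limit of Riemann sums, $J_{x\to y}$ is a measurable function of $(T,x\to y)$.

\begin{ppn}\label{p:law}
Assume \textup{(H1)}, and let $(h^t)$ be fixed points satisfying \textup{(H3)}. For $\mu$-almost every $T$,
\begin{equation}\label{e:law}
\Phi_T(t_1)-\Phi_T(t_0)=\int_{t_0}^{t_1}a_T(t)\,dt+\frac12\sum_{j\in\pd o}\bigl(J_{j\to o}-J_{o\to j}\bigr).
\end{equation}
\end{ppn}

\begin{proof}
Apply the product rule to $W_o=\sum_\si\vpsi(\si)\prod_jm_{j\to o}(\si)$. By \eqref{e:bp}, the coefficient of $dm_{j\to o}(\si)$ is $z_{o\to j}h_{o\to j}(\si)$, and by \eqref{e:glue} this equals $W_o\,h_{o\to j}(\si)/Z_{oj}$. Hence
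\begin{equation}\label{e:vertex}
d\log W_o=\langle\dot{\vxi}\rangle_{p_o}\,dt+\sum_{j\in\pd o}\omega_{j\to o}.
\end{equation}
Next apply it to $Z_{oj}=\sum_{\si,\si'}\psi(\si,\si')h_{o\to j}(\si)h_{j\to o}(\si')$. There are three terms, containing $d\psi$, $dh_{j\to o}$ and $dh_{o\to j}$ respectively. The first and second add up to $Z_{oj}\,\omega_{j\to o}$. Since $\psi$ is symmetric, the first and third add up to $Z_{oj}\,\omega_{o\to j}$. The first alone is $Z_{oj}\langle\dot\xi\rangle_{p_{oj}}dt$. Hence
\begin{equation}\label{e:edge}
d\log Z_{oj}=\omega_{j\to o}+\omega_{o\to j}-\langle\dot\xi\rangle_{p_{oj}}\,dt.
\end{equation}
Subtract half the sum over $j$ of \eqref{e:edge} from \eqref{e:vertex}, and integrate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main} under \textup{(H2)}]
We first check that, for each $t$,
\begin{equation}\label{e:int}
\E_\mu\Bigl[|\Phi_T(t)|+\sum_{j\in\pd o}|J_{j\to o}|\Bigr]<\infty.
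\end{equation}
By (H1) and (H3), $\TV(m_{j\to o}(\si))\le C$. With \eqref{e:crude}, this bounds the quantity in brackets by
\[
C\Bigl(1+\sum_{j\in\pd o}\sup_t\frac1{Z_{oj}}\Bigr).
\]
If $\psi>0$ then $Z_{oj}\ge\ep$, and in every case $Z_{oj}=W_o/z_{o\to j}\ge\ep^{D_o+1}/q$. So (H2) implies \eqref{e:int}. This is the only use of (H2).

Given \eqref{e:int}, we can apply \eqref{e:mtp} to the positive and negative parts of $J$ to get
\[
\E_\mu\sum_{j\in\pd o}J_{j\to o}=\E_\mu\sum_{j\in\pd o}J_{o\to j}.
\]
Since $|a_T|\le C(1+D_o)$, taking expectations in \eqref{e:law} and using Fubini's theorem gives \eqref{e:integral}.

Finally, differentiating the finite sum $Z_{G_n}$ shows that $\dot\phi_n=a_n$. Also $|a_n|\le C(1+\E_nD_{I_n})$, which is bounded in $n$. If $\limsup_na_n\le a$, then Fatou's lemma and \eqref{e:integral} yield
\[
\limsup_{n\to\infty}[\phi_n(t_1)-\phi_n(t_0)]=\limsup_{n\to\infty}\int_{t_0}^{t_1}a_n\,dt\le\int_{t_0}^{t_1}a\,dt=\Phi(t_1)-\Phi(t_0).
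\]
For the reversed inequality, apply Fatou's lemma in the other direction.
\end{proof}

\begin{rmk}
It is noted in \cite[Section 2.2]{DMS} that (H2) can be relaxed to the integrability of $\sum_j\sup_t1/h^t_{j\to o}(\perm)$. The proof above covers this case too, since $Z_{oj}\ge\ep\,h_{j\to o}(\perm)$.
\end{rmk}

\subsection{The uniqueness regime}\label{s:unique}

Let $U$ be a finite set of vertices, and let $\tau$ be a configuration on its outer boundary $\pd U$. Denote by $\nu_U^\tau$ the law on $\X^U$ proportional to the product of $\vpsi$ over $U$ and of $\psi$ over the edges meeting $U$, with the spins on $\pd U$ given by $\tau$. It is defined for every $\tau$, because the constant configuration $\perm$ has positive weight. A \emph{Gibbs measure} is a law whose conditional distribution on each finite $U$, given the remaining spins, is $\nu_U^\tau$.

If $U_r\uparrow T$, every subsequential limit of measures $\nu_{U_r}^{\tau_r}$ is a Gibbs measure. So when $T$ has a unique Gibbs measure $\nu_T$, compactness gives
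\begin{equation}\label{e:mixing}
\max_\tau\bigl|\langle f\rangle_{\nu^\tau_{U_r}}-\langle f\rangle_{\nu_T}\bigr|\to0
\end{equation}
for every function $f$ of finitely many spins.

\begin{proof}[Proof of Theorem \ref{t:unique}]
Fix $t$. Let $g$ be any system of messages, and let $U_r$ consist of the vertices within distance $r-1$ of the edge $\{x,y\}$. Summing out spins from the boundary inward shows that the edge law \eqref{e:laws} built from $\BP^rg$ is a marginal of a mixture of the measures $\nu^\tau_{U_r}$. By \eqref{e:mixing}, it converges to the law of $(\si_x,\si_y)$ under $\nu_T$.

Evaluate this edge law at $(\si,\perm)$. Since $(\BP^rg)_{y\to x}(\perm)>0$ and $\nu_T(\si_y=\perm)>0$, we find that $(\BP^rg)_{x\to y}$ converges to the probability vector
\[
h_{x\to y}(\si)\propto\frac{\nu_T(\si_x=\si,\ \si_y=\perm)}{\psi(\si,\perm)}.
\]
This limit is measurable and does not depend on $g$. It is a fixed point, by continuity of \eqref{e:bp}. Taking $g$ to be any fixed point shows that $g=h$, and that $p_{xy}$ is a marginal of $\nu_T$. So is $p_o$, by \eqref{e:glue} (or trivially, if $D_o=0$). Thus $a_T(t)=\langle f_o\rangle_{\nu_T}$.

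For a rooted graph $(G,i)$ and $r\ge1$, let $A_r^-$ and $A_r^+$ be the minimum and maximum over $\tau$ of the mean of $f_i$ under $\nu^\tau_{B_r(i)}$. They depend only on $B_{r+1}(i)$ and are at most $C(1+D_i)$ in absolute value. Conditioning on the spins outside $B_r(I_n)$ gives $\E_nA_r^-\le a_n(t)\le\E_nA_r^+$. By local convergence and uniform sparsity, $\E_nA_r^\pm\to\E_\mu A_r^\pm$ as $n\to\infty$. By \eqref{e:mixing} and dominated convergence, $\E_\mu A_r^\pm\to a(t)$ as $r\to\infty$. Hence $a_n(t)\to a(t)$, and both halves of Theorem \ref{t:main} apply.
\end{proof}

\section{Hard constraints with finite mean degree}\label{s:hard}

It remains to prove \eqref{e:int} without (H2). Under hard constraints a single $Z_{oj}$ may be very small. We show that this cannot happen for most of the edges at a vertex, and then integrate by parts so that only $\log Z_{oj}$ enters the bound on the current.

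We keep the conventions of Section \ref{s:prelim}. If $D_o=0$ then $\Phi_T$ is bounded and there is no current, so let $D=D_o\ge1$. Note that $m_{j\to o}(\si)\ge\ep\,h_{j\to o}(\perm)>0$ by \eqref{e:bp}. Hence $p_o(\si)>0$ for all $\si$.

\begin{lem}\label{l:gm}
Under \textup{(H1)}, every fixed point satisfies $\prod_{j\in\pd o}Z_{oj}\ge\kappa^D$ almost surely, where $\kappa=\ep^{2q}/q$.
\end{lem}

\begin{proof}
For each $j$, choose a spin $s_j$ with $h_{o\to j}(s_j)\ge1/q$. By \eqref{e:glue},
\[
qZ_{oj}\ge m_{j\to o}(s_j)/p_o(s_j).
\]
If $\si$ is one of the chosen spins, then, since $m_{j\to o}\le1$ and $p_o\le1$,
\[
\prod_{j:\,s_j=\si}\frac{m_{j\to o}(\si)}{p_o(\si)}\ \ge\ \frac{\prod_{j\in\pd o}m_{j\to o}(\si)}{p_o(\si)}
=\frac{W_o}{\vpsi(\si)}\ \ge\ \ep^{2D}.
\]
Multiply these inequalities over the at most $q$ chosen spins.
\end{proof}

Using $Z_{oj}\le1$ and the inequality of arithmetic and geometric means, we deduce that for all $t$,
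\begin{equation}\label{e:gm}
\sum_{j\in\pd o}\log\Bigl(1+\frac1{Z_{oj}}\Bigr)\le D\log\frac2\kappa,
\qquad\sum_{j\in\pd o}Z_{oj}\ge\kappa D.
\end{equation}
The first bound and \eqref{e:crude} give $|\Phi_T(t)|\le CD$.

\begin{lem}\label{l:current}
For fixed points satisfying \textup{(H3)}, and under \textup{(H1)}, we have $\sum_{j\in\pd o}|J_{j\to o}|\le CD$ almost surely.
\end{lem}

\begin{proof}
Fix $\si$, and abbreviate $p=p_o(\si)$ and $m_j=m_{j\to o}(\si)$. By \eqref{e:glue}, the contribution of $\si$ to $\omega_{j\to o}$ is $p\,d\log m_j$.

We first bound the variation of $p$, uniformly in the degree. The functions $Z_{oj}$ and $u_j=h_{o\to j}(\si)m_j$ have variation at most $C$, by (H1) and (H3). Since $u_j=Z_{oj}\,p$, the product rule gives the inequality of measures
\[
Z_{oj}|dp|\le|du_j|+|dZ_{oj}|.
\]
Sum over $j$, integrate, and use the second bound in \eqref{e:gm}. The result is $\kappa D\,\TV(p)\le CD$, so $\TV(p)\le C$.

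Now put $L_j=\log(1+p/m_j)\ge0$. By \eqref{e:glue} we have $p/m_j\le1/Z_{oj}$, so the first bound in \eqref{e:gm} gives $\sum_jL_j\le CD$ for all $t$. Since $\log m_j=\log(p+m_j)-L_j$, the rules \eqref{e:calc} yield
\[
p\,d\log m_j=\frac{p}{p+m_j}\,d(p+m_j)+L_j\,dp-d(pL_j).
\]
Therefore
\[
\sum_{j\in\pd o}\Bigl|\int_{t_0}^{t_1}p\,d\log m_j\Bigr|
\le\sum_{j\in\pd o}\bigl[\TV(p)+\TV(m_j)\bigr]+\bigl(\TV(p)+2\bigr)\sup_t\sum_{j\in\pd o}L_j\le CD.
\]
Summing over $\si$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
By \eqref{e:gm} and Lemma \ref{l:current}, the quantity in brackets in \eqref{e:int} is at most $C(1+D_o)$, which is integrable by uniform sparsity. The rest of the argument in Section \ref{s:interp} applies unchanged.
\end{proof}

\end{document}
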